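# A Short Convergence Proof for AdaMeZO Without Preconditioned Moment Calculations

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaMeZO is a zeroth-order optimizer that rebuilds Adam-style moments from a short window of gradient estimates. Cai, Chen and Zhu (2026) bound its average squared gradient norm by $\mathcal O(1/\sqrt T)+\mathcal O(\mu^2)$, where $T$ is the number of steps and $\mu$ is the perturbation scale. Their proof uses an identity for products of Gaussian quadratic forms, an effective-rank assumption, and a lemma from the analysis of MeZO. We give a self-contained proof that needs none of the three. The adaptive step is bounded by Cauchy–Schwarz, the warm-up is controlled by a scalar recursion, and one telescoping sum finishes the argument. The constants are explicit, and the preconditioner may depend on the current sample.

## 1 Introduction

**Table 1.** Routes to the convergence bound.

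| Argument | Warm-up | Quadratic term of an adaptive step | Effective rank |
|---|---|---|---|
| Cai et al. (2026) | quoted from Malladi et al. (2023) | Gaussian fourth moments, preconditioner held fixed | used |
| Descent lemma of Guo et al. (2021) | not covered | step-size cap and mean-square tracking error | not used |
| This paper | scalar recursion | Cauchy–Schwarz | not used |

Zeroth-order methods such as MeZO (Malladi et al., 2023) fine-tune language models from loss values alone, which saves the memory of backpropagation. AdaMeZO (Cai et al., 2026) adds the preconditioning of Adam (Kingma & Ba, 2014) at little extra memory cost. It takes a few MeZO steps as a warm-up. Afterwards it divides a truncated first moment by the square root of a truncated second moment.

The main guarantee for AdaMeZO is Theorem 4.7 of Cai et al. (2026). The longest calculation in its proof estimates the expected squared length of an adaptive step. It substitutes a preconditioned Gaussian expression for the step and holds the preconditioner fixed while integrating. In the algorithm, however, the preconditioner depends on the same random directions as the step.

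That calculation can be skipped. The numerator and denominator are built from the same estimates, so their ratio is bounded for every outcome. The warm-up needs no descent analysis either, since it is enough to show that it does little harm. Our contributions are as follows.

1. We prove the bound with explicit constants and without the effective-rank assumption. The whole proof consists of inequality (3), Lemma 4.5 and Appendix A.
2. We show that the preconditioner and drift assumptions enter through one scalar inequality, which is needed only in expectation. The proof therefore covers both the stated drift assumption and the averaged form used in the original appendix.

## 2 Related Works

### 2.1 Zeroth-order Optimizers

The two-point estimator is due to Spall (1992). Ghadimi & Lan (2013) and Nesterov & Spokoiny (2017) analyze Gaussian directions on non-convex objectives, and our use of the moments of $\|\boldsymbol z\|$ follows them. Adaptive variants are analyzed by Chen et al. (2019), Shu et al. (2025) and Dbouk et al. (2026), for update rules different from AdaMeZO's. Our final summation is the standard one for biased gradient methods; see Ajalloeian & Stich (2020).

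### 2.2 Analyses of Adam

The closest short argument is that of Guo et al. (2021). For a preconditioner bounded above and below, they bound the one-step progress in terms of the squared distance between the first moment and the gradient. Combined with the drift assumption as stated, their lemma would handle the adaptive phase. It does not treat the zeroth-order warm-up, and it gives no rate when only the mean of the tracking error is controlled.

That Adam takes bounded steps was observed informally by Kingma & Ba (2014). The Cauchy–Schwarz proof is well known; see Dereich et al. (2025, Lemma 2.3).

### 2.3 Self-bounding Losses

The gradient of a smooth nonnegative function is bounded by a multiple of its square root (Srebro et al., 2010), and that square root is Lipschitz (see Zhou et al., 2023). We reprove both facts. The individual tools in this paper are thus known, and the contribution is their combination into a short proof for AdaMeZO.

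## 3 Methods

We recall the iteration and then bound its adaptive steps. All vector norms are Euclidean.

### 3.1 Preliminaries

The objective $\mathcal L:\mathbb R^d\to\mathbb R$ and the batch losses $\mathcal L(\cdot,\mathcal B)$ are continuously differentiable. The starting point $\boldsymbol w_1$ is fixed, and we write $\nabla_t=\nabla\mathcal L(\boldsymbol w_t)$.

**Definition 3.1 (AdaMeZO; Cai et al., 2026).** Fix a horizon $h\ge1$, a warm-up length $T_w\ge0$, weights $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$, and $\epsilon\ge0$. At step $t$, draw a batch $\mathcal B_t$ and $\boldsymbol z_t\sim\mathcal N(\boldsymbol 0,I_d)$, independently of each other and of the past. Set

$$
\boldsymbol g_t=p_t\boldsymbol z_t,\qquad 
p_t=\frac{\mathcal L(\boldsymbol w_t+\mu\boldsymbol z_t,\mathcal B_t)-\mathcal L(\boldsymbol w_t-\mu\boldsymbol z_t,\mathcal B_t)}{2\mu},
\tag{1}
$$

with $\boldsymbol g_t=\boldsymbol 0$ for $t\le0$, and

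$$
\boldsymbol m_t=a\sum_{i=0}^{h-1}\beta_1^i\boldsymbol g_{t-i},\qquad
\boldsymbol v_t=\sum_{i=0}^{h-1}\beta_2^i\,\boldsymbol g_{t-i}\odot\boldsymbol g_{t-i},\qquad
\Sigma_t=b\,\mathrm{diag}\big(\sqrt{\boldsymbol v_t+\epsilon}\big).
\tag{2}
$$

The update is $\boldsymbol w_{t+1}=\boldsymbol w_t-\eta\boldsymbol u_t$, where $\boldsymbol u_t=\boldsymbol g_t$ for $t\le T_w$ and $\boldsymbol u_t=\Sigma_t^{-1}\boldsymbol m_t$ for $t>T_w$.

The fixed constants $a,b>0$ cover the normalizations by $1-\beta_1$, $1-\beta_2$ and $\beta_v$ that appear in the source. Its block-wise regeneration of random directions is a way of evaluating (2), and plays no role in the analysis.

### 3.2 Adaptive Steps Can Be Bounded Without Expectations

In each coordinate $j$, Cauchy–Schwarz gives

$$
m_{t,j}^2=a^2\Big(\sum_{i=0}^{h-1}\frac{\beta_1^i}{\beta_2^{i/2}}\cdot\beta_2^{i/2}g_{t-i,j}\Big)^2\le a^2\,v_{t,j}\sum_{i=0}^{h-1}\Big(\frac{\beta_1^2}{\beta_2}\Big)^i .
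$$

Dividing by $b^2(v_{t,j}+\epsilon)$ and summing over $j$, we get for $t>T_w$

$$
\|\boldsymbol u_t\|^2\le dK,\qquad K:=\frac{a^2}{b^2}\sum_{i=0}^{h-1}\Big(\frac{\beta_1^2}{\beta_2}\Big)^i.
\tag{3}
$$

The sum is finite, so no relation between $\beta_1$ and $\beta_2$ is required. For $a=b$ and the default $(\beta_1,\beta_2)=(0.7,0.9)$, we have $K<2.2$.

## 4 Theory

We use the first four assumptions of Cai et al. (2026).

**Assumption 4.1 ($L$-smooth).** The infimum $\mathcal L_*=\inf\mathcal L$ is finite, and there is $L>0$ such that for all $\boldsymbol w,\boldsymbol x$,

$$
\mathcal L(\boldsymbol w+\boldsymbol x)\le\mathcal L(\boldsymbol w)+\langle\nabla\mathcal L(\boldsymbol w),\boldsymbol x\rangle+\tfrac L2\|\boldsymbol x\|^2 .
$$

**Assumption 4.2 (Bounded gradient variance).** For all $\boldsymbol w$, the batch gradient is unbiased and $\mathbb E_{\mathcal B}\|\nabla\mathcal L(\boldsymbol w,\mathcal B)\|^2\le\|\nabla\mathcal L(\boldsymbol w)\|^2+\sigma^2$.

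**Assumption 4.3 (Bounded second moment).** For $t>T_w$, the diagonal entries of $\Sigma_t$ lie in $[s_l,s_u]\subset(0,\infty)$.

**Assumption 4.4 (Finite gradient drift).** For $t>T_w$, we have $\|\boldsymbol m_t-\nabla_t\|\le\delta$, where $\delta=\mathcal O((1-\beta_1)L\eta)$.

We have made two conventions of the source explicit. The loss is bounded below, which its telescoping sum also requires. The variance bound holds with a single $\sigma$ at every point, since (1) queries the loss away from the iterates.

**Lemma 4.5 (Self-bounding).** *Under Assumption 4.1, the function $R(\boldsymbol w)=\sqrt{2L(\mathcal L(\boldsymbol w)-\mathcal L_*)}$ satisfies*

$$
\|\nabla\mathcal L(\boldsymbol w)\|\le R(\boldsymbol w),\qquad R(\boldsymbol w+\boldsymbol x)\le R(\boldsymbol w)+L\|\boldsymbol x\|.
\tag{4}
$$

*Proof.* Assumption 4.1 says that $R(\boldsymbol w+\boldsymbol x)^2\le R(\boldsymbol w)^2+2L\langle\nabla\mathcal L(\boldsymbol w),\boldsymbol x\rangle+L^2\|\boldsymbol x\|^2$. Taking $\boldsymbol x=-\nabla\mathcal L(\boldsymbol w)/L$ gives the first claim. By that claim, the right side is at most $(R(\boldsymbol w)+L\|\boldsymbol x\|)^2$ for every $\boldsymbol x$. ∎

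To state the bound, put

$$
D=d+2,\qquad \nu=\sigma+L\mu\sqrt D,\qquad M=e^2\big(R(\boldsymbol w_1)+\nu\big)^2 .
$$

**Theorem 4.6.** *Let Assumptions 4.1–4.4 hold and let $\eta LDT_w\le1$. For every $T\ge1$, AdaMeZO satisfies*

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla\mathcal L(\boldsymbol w_t)\|^2\Big]
\le\Big(T_w+\frac{s_u}{L\eta}\Big)\frac MT+s_uLdK\eta+\frac{s_u^2\delta^2}{s_l^2}.
\tag{5}
$$

*In particular, for $\eta=\gamma/\sqrt T$ with any constant $\gamma>0$ such that $\gamma LDT_w\le1$,*

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla\mathcal L(\boldsymbol w_t)\|^2\Big]\le\mathcal O\Big(\frac1{\sqrt T}\Big)+\mathcal O(\mu^2).
$$

The proof is in Appendix A. The second display is the theorem of Cai et al. (2026). As in their proof, the learning rate scales as $1/\sqrt T$ and the term containing $T_w$ is of lower order. Appendix B.1 adds a version for warm-ups of arbitrary length.

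**Remark 4.7 (Drift in the mean suffices).** Assumptions 4.3 and 4.4 are needed only to obtain, for $t>T_w$,

$$
\mathbb E\langle\nabla_t,\boldsymbol u_t\rangle\ge\frac1{s_u}\mathbb E\|\nabla_t\|^2-\frac\delta{s_l}\mathbb E\|\nabla_t\|.
\tag{6}
$$

The original appendix treats $\Sigma_t$ as known before step $t$ and takes the conditional mean of $\boldsymbol u_t$ to be $\Sigma_t^{-1}(\nabla_t+\mathcal O(\eta))+\mathcal O(\mu)$. If that is read as the intended hypothesis, then pairing with $\nabla_t$ gives (6) with $\delta=\mathcal O(\eta+\mu)$. The right side of (5) is again $\mathcal O(1/\sqrt T)+\mathcal O(\mu^2)$.

**Remark 4.8 (Dimension).** For $\eta=1/(LD\sqrt T)$ and $T\ge T_w^2$, the terms of order $T^{-1/2}$ in (5) total at most $s_u(DM+K)/\sqrt T$. The original step-size condition implies $\eta\le1/(D\sqrt T)$, so its $1/(\eta T)$ term also carries the factor $D$, despite the effective-rank assumption.

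## 5 Conclusion, Limitations and Future Works

The convergence bound for AdaMeZO follows from a bounded step, a stable warm-up and one telescoping sum. Neither the Hessian nor a decoupling of the preconditioner from the current sample is needed.

The main limitation is inherited from the theorem. Assumption 4.4 is a condition on the trajectory, and as an almost-sure statement it is very restrictive: it forces $\|\nabla\mathcal L(\boldsymbol w_1)\|\le\delta$. This is why we arranged the proof to need only (6), which can hold from an arbitrary starting point. Appendix B.2 proves both facts.

We do not derive (6) from conditions on the loss in general. Some further hypothesis should be expected, because first-order Adam with fixed moment weights can fail to converge (Reddi et al., 2018). Finding natural conditions on the batch noise that imply (6) is left for future work.

## Impact Statement

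This paper simplifies the analysis of an existing optimizer and introduces no new model, data or training method.

## A Detailed Convergence Analysis

**Lemma A.1 (Warm-up).** *Under Assumptions 4.1 and 4.2, if $\eta LDT_w\le1$, then $\mathbb E R(\boldsymbol w_t)^2\le M$ for all $t\le T_w+1$.*

*Proof.* Let $\rho_t=(\mathbb E R(\boldsymbol w_t)^2)^{1/2}$. By the fundamental theorem of calculus,

$$
p_t=\frac1{2\mu}\int_{-\mu}^{\mu}\langle\nabla\mathcal L(\boldsymbol w_t+s\boldsymbol z_t,\mathcal B_t),\boldsymbol z_t\rangle\,ds .
\tag{7}
$$

Hence

$$
\mathbb E_{\mathcal B_t}\|\boldsymbol g_t\|^2
\overset{(a)}\le\frac{\|\boldsymbol z_t\|^4}{2\mu}\int_{-\mu}^{\mu}\mathbb E_{\mathcal B_t}\|\nabla\mathcal L(\boldsymbol w_t+s\boldsymbol z_t,\mathcal B_t)\|^2ds
\overset{(b)}\le\|\boldsymbol z_t\|^4\big(R(\boldsymbol w_t)+L\mu\|\boldsymbol z_t\|+\sigma\big)^2,
$$

where $(a)$ is Cauchy–Schwarz and $(b)$ uses Assumption 4.2 and (4).

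The direction $\boldsymbol z_t$ is independent of $\boldsymbol w_t$, with $\mathbb E\|\boldsymbol z_t\|^4=d(d+2)\le D^2$ and $\mathbb E\|\boldsymbol z_t\|^6=d(d+2)(d+4)\le D^3$. Minkowski's inequality therefore gives

$$
(\mathbb E\|\boldsymbol g_t\|^2)^{1/2}\le D(\rho_t+\nu).
\tag{8}
$$

For $t\le T_w$, (4) gives $R(\boldsymbol w_{t+1})\le R(\boldsymbol w_t)+\eta L\|\boldsymbol g_t\|$. By Minkowski's inequality and (8),

$$
\rho_{t+1}+\nu\le(1+\eta LD)(\rho_t+\nu).
$$

The claim follows because $(1+\eta LD)^{T_w}\le e$. ∎

We can now prove the theorem.

*Proof of Theorem 4.6.* By (4) and Lemma A.1, the warm-up steps contribute at most $T_wM$ to $\sum_t\mathbb E\|\nabla_t\|^2$. This settles the case $T\le T_w$, so let $T>T_w$. The expectations below are finite by Lemma A.1, (3) and (4).

For $t>T_w$, we have

$$
\langle\nabla_t,\boldsymbol u_t\rangle=\langle\nabla_t,\Sigma_t^{-1}\nabla_t\rangle+\langle\nabla_t,\Sigma_t^{-1}(\boldsymbol m_t-\nabla_t)\rangle
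\overset{(c)}\ge\frac{\|\nabla_t\|^2}{s_u}-\frac{\delta\|\nabla_t\|}{s_l}
\overset{(d)}\ge\frac{\|\nabla_t\|^2}{2s_u}-\frac{s_u\delta^2}{2s_l^2},
$$

where $(c)$ uses Assumptions 4.3 and 4.4, and $(d)$ is the AM–GM inequality. We need only the expectation of $(c)$, which is (6).

Apply Assumption 4.1 with $\boldsymbol x=-\eta\boldsymbol u_t$, bound the quadratic term by (3), and take expectations:

$$
\frac\eta{2s_u}\mathbb E\|\nabla_t\|^2\le\mathbb E\big[\mathcal L(\boldsymbol w_t)-\mathcal L(\boldsymbol w_{t+1})\big]+\frac{LdK\eta^2}2+\frac{\eta s_u\delta^2}{2s_l^2}.
\tag{9}
$$

Sum over $T_w<t\le T$. The loss differences add up to at most $\mathbb E\mathcal L(\boldsymbol w_{T_w+1})-\mathcal L_*$, which is at most $M/(2L)$ by Lemma A.1. Thus

$$
\sum_{t=T_w+1}^T\mathbb E\|\nabla_t\|^2\le\frac{s_uM}{L\eta}+T\Big(s_uLdK\eta+\frac{s_u^2\delta^2}{s_l^2}\Big).
$$

Adding $T_wM$ and dividing by $T$ proves (5). For $\eta=\gamma/\sqrt T$, the rate follows from $M=\mathcal O(1+\mu^2)$ and $\delta^2=\mathcal O(1/T)$. ∎

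## B Additional Remarks on the Assumptions

The proof of Theorem 4.6 does not use this appendix.

### B.1 Warm-ups of Arbitrary Length

Assumption 4.1 is one-sided, as in the source. Suppose instead that smoothness has its usual meaning, so that $\nabla\mathcal L$ is $L$-Lipschitz. Then the rate holds uniformly in $T_w$.

Indeed, $\|\nabla\mathcal L\|$ now has both properties (4) of $R$. The proof of (8) therefore gives $\mathbb E\|\boldsymbol g_t\|^2\le2D^2(\mathbb E\|\nabla_t\|^2+\nu^2)$.

By (7) and unbiasedness, $\mathbb E_{\mathcal B_t}p_t=\langle\nabla_t,\boldsymbol z_t\rangle+r_t$ with $|r_t|\le L\mu\|\boldsymbol z_t\|^2/2$. Hence

$$
\mathbb E\langle\nabla_t,\boldsymbol g_t\rangle\ge\tfrac12\mathbb E\langle\nabla_t,\boldsymbol z_t\rangle^2-\tfrac12\mathbb Er_t^2\ge\tfrac12\mathbb E\|\nabla_t\|^2-\tfrac18L^2D^2\mu^2 .
$$

If $\eta LD^2\le1/4$, Assumption 4.1 then gives, for $t\le T_w$,

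$$
\frac\eta4\mathbb E\|\nabla_t\|^2\le\mathbb E\big[\mathcal L(\boldsymbol w_t)-\mathcal L(\boldsymbol w_{t+1})\big]+LD^2\nu^2\eta^2+\frac{\eta L^2D^2\mu^2}8 .
$$

Sum this together with (9), and divide by $\eta T\min\{1/4,1/(2s_u)\}$. The expected average squared gradient norm is $\mathcal O(1/(\eta T)+\eta+\delta^2+\mu^2)$, with constants independent of $T_w$.

### B.2 Strength of the Drift Assumption

Suppose Assumption 4.4 holds almost surely at $t=T_w+1$. For fixed batches, $\boldsymbol m_t-\nabla_t$ is a continuous function of $(\boldsymbol z_1,\dots,\boldsymbol z_t)$. Gaussian measure has full support, so for almost every batch sequence the bound also holds when all directions are zero. There $\boldsymbol m_t=\boldsymbol 0$ and $\boldsymbol w_t=\boldsymbol w_1$, which gives $\|\nabla\mathcal L(\boldsymbol w_1)\|\le\delta$.

Inequality (6) imposes no such restriction. For example, take $d=h=a=b=1$, $\epsilon>0$ and exact losses, with $\mathcal L'$ being $L$-Lipschitz and $|\mathcal L'|\le G$. Then $u_t=\phi(\nabla_tz_t^2+r_tz_t)$, where $r_t$ is as in B.1 and $\phi(x)=x/\sqrt{x^2+\epsilon}$ is $\epsilon^{-1/2}$-Lipschitz. Consequently, with $z$ standard normal,

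$$
\mathbb E[\nabla_tu_t]\ge\mathbb E\Big[\frac{z^2}{\sqrt{G^2z^4+\epsilon}}\Big]\,\mathbb E\nabla_t^2-\frac{L\mu\,\mathbb E|z|^3}{2\sqrt\epsilon}\,\mathbb E|\nabla_t| .
$$

This has the form (6) with $\delta=\mathcal O(\mu)$, from every starting point.
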